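# Limits on the Safety Margin of a Distributed Adaptive Formation Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much clearance from obstacles each of $M$ agents needs under the adaptive formation controller of Solano-Castellanos, Fisher, and Annaswamy. Their safety filter uses a tracking error bound of $\sqrt M$ times the uncertainty of one agent, and lowers it after a prescribed time. We consider fully actuated agents in a resting formation, with a full-rank error in the coefficients of the nonlinearity. In the limit of small uncertainty, the rescaled tracking errors that bounded regressors can produce fill an explicit intersection of ellipsoids. They can be produced arbitrarily late, so a margin valid for all bounded regressors cannot be lowered on a schedule. For fully actuated agents whose gains satisfy a symmetry condition, the best factor for agent $i$ is, up to constants, $[(I+cL)^{-1}]_{ii}^{-1/2}$, where $L$ is the Laplacian and $c$ the coupling gain. Without the symmetry, $\sqrt M$ is nearly necessary even for linear agents. For every $\epsilon\in(0,1/2)$, we give fixed gains and graphs of maximum degree four on which a common parameter error $\delta\le M^{-1/2}$ causes a peak error of order at least $\delta M^{1/2-\epsilon}$. With adaptation switched off, the error is at most $3\delta$.

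## I. Introduction

A multi-agent system (MAS) that holds a formation near obstacles is safe only if every agent is safe. When the dynamics are uncertain, one can certify a known reference model and let an adaptive controller track it. The reference must then keep a margin from the obstacles that covers the tracking error. This margin decides which formations and passages are available to the MAS.

The design in [1] follows this plan with limited communication. Its margin comes from one Lyapunov function for the whole network, so every agent is charged for the uncertainty of all $M$ agents. The margin is lowered at a time $\hat T$ by which the transients are assumed to have decayed, and relaxing the need to know $\hat T$ is left as future work. We study how far the size and the duration of this margin can be improved.

Several lines of work bear on these questions. The methods in [2] and [3] tighten a barrier condition to account for parameter errors, and [4] moves the safety filter to the reference model. The recent designs in [5] and [6] avoid a switching time by feeding the measured tracking error into the filter. They treat a single plant, and some of their feasibility conditions still use an a priori error bound. Bursting without excitation is classical [7], and the usual Lyapunov argument is known not to imply uniform convergence [8], [9]. Those results do not say how large a burst can be at one node of a network. Growth of errors with network size is studied for fixed linear controllers in [10] and [11], and conditions that exclude such growth are given in [12].

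Our results rest on the observation that adaptation can move parameter error from one agent to another. The contributions are the following.

1. For fully actuated agents in a resting formation, with a small full-rank error in the coefficients of the nonlinearity, we identify the tracking errors reachable with bounded regressors (Theorem 1). They remain reachable after any waiting time (Corollaries 1 and 2).
2. Under a symmetry condition on the gains, we replace $M$ by a number $N_i$ computed from the graph. For fully actuated agents this is optimal up to constants (Theorem 2).
3. We construct admissible gains without that symmetry for which linear agents with small uncertainty nearly attain the factor $\sqrt M$, on graphs where $N_i$ is bounded (Theorem 3).

The lower bounds in the first two items range over all bounded regressors, as does the bound in [1], and the regressor amplitude they need may depend on the graph. The third item uses no nonlinearity and no time-varying input.

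Section II contains preliminaries and Section III states the problem. The results are in Section IV and worked examples are in Section V. Proofs are collected in the Appendix.

## II. Preliminaries

### A. Graphs and the Effective Number of Agents

The communication graph is undirected and connected, with vertices $1,\dots,M$, neighbor sets $\mathcal N_i$, and Laplacian $L$. Its algebraic connectivity is $\lambda_2$. We write $(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$, also for vector-valued $x_i$.

For $\mu>0$, the matrix $W=(I+\mu L)^{-1}$ is the forest matrix of [13]. It is symmetric and entrywise nonnegative, its rows sum to one, and $W_{ij}\le W_{ii}$.

**Definition 1:** The *effective number of agents* at vertex $i$ is
$$N_i(\mu)=1/[(I+\mu L)^{-1}]_{ii}.$$

These properties, the inequality $W_{ii}(W^{-1})_{ii}\ge1$, and monotonicity of the matrix inverse give
$$1\le N_i(\mu)\le\min\{M,\,1+\mu|\mathcal N_i|\},\qquad N_i(\mu)\le N_i(k\mu)\le kN_i(\mu)\quad(k\ge1).\tag{1}$$

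*Notation:* $|\cdot|$ is the Euclidean norm of a vector and $\|\cdot\|$ is the spectral norm. Bold letters such as $\mathbf e$ stack the vectors of all agents.

### B. Safety Filters and Margins

Let the safe set be $\mathcal S=\{x:h(x)\ge0\}$, with $h$ continuously differentiable. The filter of [1] applies the command $\Delta_i$ closest to a constant nominal command $\Delta_i^\star$ for which the reference state $z_i$ satisfies
$$\nabla h(z_i)^T\dot z_i\ge-\alpha_0h(z_i)+\upsilon(t).\tag{2}$$
Here $\alpha_0>0$, and the buffer $\upsilon$ may depend on past and present signals.

Suppose that $h$ is $\kappa_1$-Lipschitz and that agent $i$ always stays within $E_i$ of $z_i$. If $h(z_i(0))\ge\kappa_1E_i$ and (2) holds with $\upsilon=\alpha_0\kappa_1E_i$, then $h(z_i)\ge\kappa_1E_i$ for all time, and the agent is safe. We therefore study the smallest valid $E_i$.

## III. The Margin Problem

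The agents, reference model, and controller of [1] are
$$\dot x_i=Ax_i+B[\Lambda u_i+\Xi\,\omega(x_i,t)],\qquad \dot z_i=A_mz_i-B\Theta[(Lz)_i+\Delta_i],\tag{3}$$
$$u_i=\hat\theta^{(i)}\phi_i,\qquad \dot{\hat\theta}^{(i)}=-\Gamma\,\mathrm{sign}(\Lambda)B^TPe_i\phi_i^T,\qquad \phi_i=\begin{bmatrix}x_i\\-(Lx)_i-\Delta_i\\ \omega(x_i,t)\end{bmatrix}.\tag{4}$$
Here $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $e_i=x_i-z_i$, and $\Theta=cB^TR^{-1}$. We call $\omega\in\mathbb R^p$ the regressor. The matrix $B$ has full column rank. The matrices $A$, $\Xi$, and the nonsingular diagonal $\Lambda$ are unknown, but $\mathrm{sign}(\Lambda)$ is known. Put
$$C=B\Theta,\qquad G=B\Lambda\,\mathrm{sign}(\Lambda)\,\Gamma B^TP,\qquad \mathcal A=I\otimes A_m-L\otimes C.$$

**Assumption 1:** $A+B\Lambda\theta_1^\star=A_m$ for some $\theta_1^\star$. The regressor is bounded, continuous, and locally Lipschitz in $x$. The commands $\Delta_i$ are bounded and piecewise continuous.

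**Assumption 2:** The gains satisfy the conditions of [1], namely $P,R\succ0$, $c\ge1/\lambda_2$, and
$$Q:=-A_m^TP-PA_m\succ0,\qquad A_m^TR+RA_m\prec2BB^T,\qquad PC+C^TP\succeq0.$$
We use one adaptation gain $\Gamma\succ0$, commuting with $\Lambda$, for all three parameter blocks.

Matching (3) and (4) gives the ideal parameter $\theta^\star=[\theta_1^\star\ \ \Lambda^{-1}\Theta\ \ {-\Lambda^{-1}\Xi}]$. With $\tilde\theta^{(i)}=\hat\theta^{(i)}-\theta^\star$ and $\Psi_i=B\Lambda\tilde\theta^{(i)}$, the error model is
$$\dot e_i=(\mathcal A\mathbf e)_i+\Psi_i\phi_i,\qquad \dot\Psi_i=-Ge_i\phi_i^T.\tag{5}$$
The usual energy [14] of agent $i$,
$$V_i=e_i^TPe_i+\mathrm{Tr}\big(\tilde\theta^{(i)T}\Gamma^{-1}\Lambda\,\mathrm{sign}(\Lambda)\tilde\theta^{(i)}\big),$$
satisfies
$$\dot V_i=-e_i^TQe_i-2e_i^TPC(Le)_i.\tag{6}$$
Hence $\sum_iV_i$ is nonincreasing, all solutions are bounded, and $\mathbf e\to0$ by Barbalat's lemma. The matrix $\mathcal A$ is Hurwitz, with Lyapunov matrix $I\otimes P$.

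**Definition 2:** The *amplification* $\rho_i(T)$ is the smallest number such that
$$e_i(t)^TPe_i(t)\le\rho_i(T)\max_jV_j(0)\qquad\text{for all }t\ge T,$$
for all initial conditions and all $\omega,\Delta$ allowed by Assumption 1.

The argument of [1, Corollary 1] gives $\rho_i(0)\le M$. The problem is to find how $\rho_i(T)$ depends on the graph and on $T$.

The exact result concerns identical agents that start on their references, with the same error in $\Xi$ and no other error.

**Assumption 3:** $m=n\le p$ and, for some $\delta>0$ and some $\Upsilon\in\mathbb R^{n\times p}$ of rank $n$,
$$\mathbf e(0)=0,\qquad \Psi_i(0)=\delta\,[\,0\ \ 0\ \ \Upsilon\,]\quad\text{for all }i.\tag{7}$$

**Definition 3:** A *resting formation* is an equilibrium $\bar{\mathbf z}$ of the reference model, under a constant command, whose points $\bar z_i$ are distinct.

When $m=n$, any distinct points form a resting formation, with $\Delta_i=C^{-1}A_m\bar z_i-(L\bar z)_i$.

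## IV. Limits on the Safety Margin

Section IV-A identifies the reachable errors, and Section IV-B draws the consequences for the switching time. Sections IV-C and IV-D treat the dependence on the graph.

### A. The Reachable Tracking Errors

Let $\mathcal X$ be the cone of matrices $X=\mathrm{diag}(X_1,\dots,X_M)\succeq0$ such that every $X_iG$ is symmetric and $X\mathcal A+\mathcal A^TX\preceq0$. Define
$$\mathcal E=\Big\{\eta\in\mathbb R^{nM}:\ \eta^TX\eta\le\sum_i\mathrm{Tr}(\Upsilon^TX_iG^{-1}\Upsilon)\ \text{ for all }X\in\mathcal X\Big\}.\tag{8}$$
Membership in $\mathcal E$ can be tested by a semidefinite program. The bound of [1] corresponds to the single choice $X=I\otimes P$.

**Theorem 1:** Under Assumptions 1–3, the following hold.

(i) For every $\delta$, every regressor, and every command, $\mathbf e(t)\in\delta\mathcal E$ for all $t\ge0$.

(ii) Let the reference be at a resting formation, let $\eta$ be an interior point of $\mathcal E$, and let $\beta>0$. There are $\delta_0,\bar\omega,\tau>0$ with the following property. For every $\delta\le\delta_0$ and $T\ge0$, some smooth regressor with $|\omega|\le\bar\omega$, vanishing for $t\le T$, gives
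$$\mathbf e(T+\tau)=\delta\eta,\qquad |\mathbf e(t)|+|\dot{\mathbf e}(t)|\le\beta\delta\quad\text{for }t\le T+\tau-\beta.$$

*Proof:* See Appendix A.

**Remark 1:** The regressor first moves parameter error across the network, slowly and with tiny tracking errors. It then releases that error in one short pulse. By (5), the input error $\tilde\theta^{(i)}\phi_i$ is also tiny before the pulse. A long record of accurate tracking therefore does not show that the transient is over.

### B. The Margin Cannot Be Lowered on a Schedule

The regressor in Theorem 1 depends on $T$. Since the regressor is known to the designer, one might hope to compute $\hat T$ from it. The next result excludes this in general.

**Corollary 1:** In the setting of Theorem 1(ii), let $n\ge2$ and fix $\delta\le\delta_0$. There is a single smooth bounded regressor for which the following holds. Some sequence of initial conditions of (5) converges to (7), and the corresponding solutions satisfy $\mathbf e^{(k)}(t_k)\to\delta\eta$ at times $t_k\to\infty$.

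*Proof:* See Appendix B.

**Corollary 2:** Take $\bar{\mathbf z}$, $\eta$, and $\delta\le\delta_0$ as in Theorem 1(ii), with $\bar{\mathbf z}$ the equilibrium for $\Delta^\star$. Let the reference start anywhere and be driven through the filter (2). Suppose that $\mathbf z(t)\to\bar{\mathbf z}$ when $\omega\equiv0$, and that on every run
$$\upsilon(t)\le\varepsilon<\alpha_0\min_jh(\bar z_j)\qquad\text{for }t\ge\hat T.$$
If $h(\bar z_i+\delta\eta_i)<0$, then some smooth regressor with $|\omega|\le\bar\omega$ drives agent $i$ out of $\mathcal S$, whatever the value of $\hat T$.

*Proof:* See Appendix C.

**Remark 2:** Theorem 3 of [1] assumes that $\hat T$ exceeds the settling time of the actual solution, so these corollaries do not contradict it. They show that this hypothesis cannot in general be secured from bounds on the initial errors. In particular, the uniformity invoked in [1, Remark 9] does not follow from the assumptions made there. The regressor in Corollary 1 is not claimed to be Lipschitz uniformly in time.

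### C. The Best Margin on a Given Graph

Define
$$\mu=\lambda_{\max}(Q^{-1}PC),\qquad \mu'=\lambda_{\max}(C)\,/\,\|P^{1/2}A_mP^{-1/2}\|,$$
where $\mu$ is used only when $PC$ is symmetric. The eigenvalues of $C=cBB^TR^{-1}$ are real and nonnegative.

**Theorem 2:** Under Assumptions 1 and 2, the following hold.

(i) Suppose that $PC$ is symmetric, which is automatic when $m=1$. Then every entry of $(I+\mu L)^{-1}[V_1\ \cdots\ V_M]^T$ is nonincreasing, and $\rho_i(0)\le N_i(\mu)$.

(ii) Suppose that $m=n\le p$, with $PC$ symmetric or not. Then $\rho_i(T)\ge N_i(\mu')/(4n)$ for every $T\ge0$.

*Proof:* See Appendix D.

**Remark 3:** Both $\mu$ and $\mu'$ are proportional to $c$. By (1), when both parts apply,
$$\rho_i(T)\asymp N_i(c),\tag{9}$$
with constants independent of the graph, $i$, $c$, and $T$. For scalar agents $\mu'=2\mu$, so the margin $\sqrt{\rho_i(T)}$ is determined within a factor of two.

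### D. Adaptation Can Destroy Scalability

Assumption 2 does not require $PC$ to be symmetric. Without symmetry, the upper bound in (9) can fail by almost the full factor $M$.

Consider planar agents $\dot x_i=\delta x_i+u_i$, with $\omega\equiv0$ and $A_m=-I$. Every controller is initialized with the parameters that would be exact for $\delta=0$, and $\mathbf e(0)=0$. For $k>0$, take
$$P=\begin{bmatrix}5&4\\4&5\end{bmatrix},\quad R^{-1}=\begin{bmatrix}1&0\\0&4\end{bmatrix},\quad c=k^2,\quad \Gamma=P^{-1/2}\begin{bmatrix}k&0\\0&36k^3\end{bmatrix}P^{-1/2}.\tag{10}$$
Write $e_{\max}=\sup_{t\ge0}\max_i|e_i(t)|$.

**Theorem 3:** For every $\epsilon\in(0,1/2)$ there are constants $k,\kappa,K>0$ with the following property. For every $M=2^{H+1}-1$ with integer $H\ge2$, there are a graph of maximum degree four, on which (10) satisfies Assumption 2, and a resting formation in the unit disc. With the reference at that formation, the following hold for all $0<\delta\le M^{-1/2}$.

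(i) With adaptation, $e_{\max}\ge\kappa\,\delta M^{1/2-\epsilon}$.

(ii) With the parameters frozen at their initial values, $e_{\max}\le3\delta$.

(iii) With adaptation, the same $c,R,\Gamma$, and $P$ replaced by $I$, $e_{\max}\le K\delta$.

*Proof:* See Appendix E.

Some loss in the exponent is unavoidable.

**Proposition 1:** Fix the agents, all gains, and a degree bound $d\ge2$. Under Assumptions 1 and 2, there is $\epsilon'>0$ such that $\rho_i(0)\le3M^{1-\epsilon'}$ on every graph of maximum degree at most $d$.

*Proof:* See Appendix F.

**Remark 4:** The graph in Theorem 3 is a binary tree with an expander on its leaves. Its levels form an asymmetric string, and exponential amplification along such strings is known for linear platoons [11]. Here the graph is undirected, the fixed controller amplifies by only a constant, and the growth is caused by adaptation.

**Remark 5:** Our lower bounds concern the law (4), which has no projection or leakage and feeds back the neighbors' measured states. Replacing $Lx$ by $Lz$ in $\phi_i$ decouples the errors, at the price of giving up feedback on the true relative positions. Corollary 2 does not apply to filters such as [5], [6], whose buffers can grow again when the error does.

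## V. Examples

Take two scalar agents with $A_m=-1$, $c=4$, and $B=P=R=\Gamma=\Lambda=\Upsilon=1$. The matrix $\mathrm{diag}(1,w)$ belongs to $\mathcal X$ exactly when $100w\ge16(1+w)^2$, that is, when $1/4\le w\le4$. Thus
$$\mathcal E=\{\eta:\ 4\eta_1^2+\eta_2^2\le5,\ \ \eta_1^2+4\eta_2^2\le5\}.$$
As $\delta\to0$, the worst value of $|e_1|/\delta$ tends to $\sqrt5/2$. An isolated agent cannot exceed $1$, and the network Lyapunov function gives $\sqrt2$.

Next take $c=1/\lambda_2$, the smallest gain allowed in [1], and suppose that both parts of Theorem 2 apply. On a vertex-transitive graph with Laplacian eigenvalues $\lambda_1,\dots,\lambda_M$,
$$N_i(c)=M\Big/\sum_{j=1}^M(1+\lambda_j/\lambda_2)^{-1}.$$
On a torus of fixed dimension $q$ and side $\ell$, the eigenvalues are $4\sum_r\sin^2(\pi\nu_r/\ell)$ for integer vectors $\nu\in(-\ell/2,\ell/2]^q$. The sum above is therefore comparable to $\sum_\nu(1+|\nu|^2)^{-1}$. With (1) for expanders, this gives the following orders for the best margin factor $\sqrt{\rho_i(T)}$.

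| Graph | Factor from [1] | Best factor, for every $T$ |
|---|---|---|
| Ring | $\sqrt M$ | $\sqrt M$ |
| Two-dimensional torus | $\sqrt M$ | $\sqrt{M/\log M}$ |
| Torus of dimension $q\ge3$ | $\sqrt M$ | $M^{1/q}$ |
| Complete graph or bounded-degree expander | $\sqrt M$ | $1$ |

## VI. Conclusions

We have studied how far the a priori safety margin of [1] can be reduced. For fully actuated agents with symmetric $PC$, the worst case over bounded regressors is governed by $N_i(c)$ and does not decay with time. For general admissible gains, the exponent $1/2$ in $\sqrt M$ cannot be lowered, even for linear agents on graphs of bounded degree. The practical advice is to make $PC$ symmetric, and to let the buffer respond to the measured error. The exact reachable set remains open for underactuated agents and for a prescribed regressor amplitude.

## Appendix

### A. Theorem 1

Multiply $e_i,\Psi_i,\Upsilon$ on the left by $P^{1/2}$, conjugate $A_m,C,G$ accordingly, and replace $X_i$ by $P^{-1/2}X_iP^{-1/2}$. The signals $\phi_i$ are unchanged. This preserves (5) and (8), so we may assume that $P=I$ and $G=G^T\succ0$.

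The symmetry condition now says that $X_i$ commutes with $G$, and hence $X_iG^{-1}\succeq0$. The right side of the inequality in (8) is at least a fixed positive multiple of $\mathrm{Tr}X$. Thus the convex set $\mathcal E$ contains the origin in its interior.

*Part (i).* For $X\in\mathcal X$, (5) gives
$$\frac d{dt}\Big[\mathbf e^TX\mathbf e+\sum_i\mathrm{Tr}(\Psi_i^TX_iG^{-1}\Psi_i)\Big]=\mathbf e^T(X\mathcal A+\mathcal A^TX)\mathbf e\le0.$$
The trace terms are nonnegative, and (7) gives the claim.

*Part (ii).* We plan the evolution of the Gram matrices $\Psi_i\Psi_i^T$, find an error curve that follows the plan, and recover a regressor from the curve. The use of separation and concatenation follows the lossless S-procedure of [15]. The loops in Step 2 are those used to steer the nonholonomic integrator [16].

**Step 1: The plan.** Let $\mathbf G=I\otimes G$, and let $\mathcal H$ be the space of symmetric block-diagonal matrices commuting with $\mathbf G$. The orthogonal projection of symmetric matrices onto $\mathcal H$ is $\Pi(Y)=\sum_\nu E_\nu YE_\nu$, where each $E_\nu$ projects onto one eigenspace of $G$ in one agent. It preserves positive semidefiniteness.

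Put $\Sigma^0=I\otimes\Upsilon\Upsilon^T$. We claim that some $Z\succeq0$ satisfies
$$\mathbf G^{-1}\Pi(\Sigma^0)+\Pi(\mathcal AZ+Z\mathcal A^T-\eta\eta^T)\succ0.\tag{11}$$
Otherwise, separate the convex set of left sides from the open positive definite cone of $\mathcal H$. This gives a nonzero $X\succeq0$ in $\mathcal H$ with
$$\mathrm{Tr}(X\mathbf G^{-1}\Sigma^0)+\mathrm{Tr}\big((X\mathcal A+\mathcal A^TX)Z\big)\le\eta^TX\eta\qquad\text{for all }Z\succeq0.$$
Scaling $Z$ shows that $X\in\mathcal X$. Taking $Z=0$ shows that $a\eta\notin\mathcal E$ for every $a>1$, although $\eta$ is an interior point. This proves (11).

Define
$$\Sigma^1=\Pi(\Sigma^0)+\mathbf G\,\Pi(\mathcal AZ+Z\mathcal A^T),\qquad \Sigma^2=\Sigma^1-\mathbf G\,\Pi(\eta\eta^T).$$
By (11), $\Sigma^1\succeq\Sigma^2\succ0$. The polygonal path $\Sigma^0\to\Sigma^1\to\Sigma^2$ is therefore a compact set of positive definite matrices.

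**Step 2: The curve.** For a smooth curve $f$ in $\mathbb R^{nM}$, put $v=\dot f-\mathcal Af$. Define its *cost* as the block-diagonal matrix with blocks
$$\int(Gf_iv_i^T+v_if_i^TG)\,dt.$$
Let $\Sigma(t)$ be $\Sigma^0$ minus the cost up to time $t$. For any $\beta'>0$, we construct $f$ on an interval $[0,\tau]$, zero near $t=0$ and with $f(\tau)=\eta$, such that:

- (a) $\Sigma(t)$ stays within $\beta'$ of the polygonal path;
- (b) $|\int_0^tf|\le\beta'$ for all $t\le\tau$;
- (c) $|f|+|\dot f|\le\beta'$ for $t\le\tau-\beta'$.

Every piece below is parametrized to be stationary near its endpoints, so concatenations are smooth.

The cost is quadratic in $f$ and has two parts. The *geometric part* has blocks $\int(Gf_i\,df_i^T+df_i\,f_i^TG)$ and does not depend on speed. The remaining part, which contains $\mathcal A$, tends to zero when a fixed path is traversed in a vanishing time.

Use an orthonormal eigenbasis of $G$, with eigenvalues $\gamma_a$. Around a closed loop, the $(a,b)$ entry in block $i$ of the geometric part is $(\gamma_a-\gamma_b)\oint f_{i,a}\,df_{i,b}$, which is unchanged by translating the loop. If $\gamma_a\ne\gamma_b$, a circle in that coordinate plane gives this entry and its transpose any prescribed value, and leaves all other entries zero. Concatenating circles proves the following fact.

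(L) Every symmetric block-diagonal $Y$ with $\Pi(Y)=0$ is the geometric part of the cost of a loop based at the origin.

*First leg.* Write $Z=\sum_\nu\xi_\nu\xi_\nu^T$. Take a smooth compactly supported scalar function $b$ with $\int b^2=1$, and concatenate the pulses $b(t)\xi_\nu$. Their geometric parts vanish. The projection of their total cost is
$$-\mathbf G\,\Pi(\mathcal AZ+Z\mathcal A^T)=\Pi(\Sigma^0-\Sigma^1).$$
By (L), appending a fast loop gives a loop $f^\circ$ whose cost is as close to $\Sigma^0-\Sigma^1$ as we wish.

Now concatenate $J$ copies of $\pm J^{-1/2}f^\circ$, with alternating signs. Each copy has $1/J$ times the cost of $f^\circ$, and its partial costs are $O(1/J)$. Hence $\Sigma(t)$ follows the segment from $\Sigma^0$ to $\Sigma^1$ as closely as we wish. The quantities $f$, $\dot f$, and $\int_0^tf$ are all $O(J^{-1/2})$, the last because the signs alternate.

*Second leg.* Let $D$ be block diagonal with blocks $\frac12(G\eta_i\eta_i^T+\eta_i\eta_i^TG)$. Then $\Pi(D)=\Sigma^1-\Sigma^2$. By (L), choose a loop with geometric part $\Pi(D)-D$.

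For $\nu=1,\dots,J$, move in a straight line from $\sqrt{(\nu-1)/J}\,\eta$ to $\sqrt{\nu/J}\,\eta$. Then traverse a translate of the chosen loop, scaled by $J^{-1/2}$. The straight move has geometric part $D/J$, so the whole step has geometric part $\Pi(D)/J$. Partial values within a step are $O(J^{-1/2})$. Take $J$ large, and then traverse this entire leg in a sufficiently short time. Properties (a)–(c) follow.

**Step 3: The regressor.** Along $\mathbf e=\delta f$, the first two blocks of $\phi_i$ form a vector $\phi_i'=\bar\phi_i+O(\delta|f|)$, where $\bar\phi_i$ is constant. Define
$$U_i(t)=-G\int_0^tf_i\phi_i'^T,\qquad v_i'=v_i-U_i\phi_i',\qquad \Sigma_i'=\Sigma_i-U_iU_i^T.$$
By (b), $\|U_i\|\le\|G\|\,|\bar\phi_i|\,\beta'+O(\delta)$, where the last constant depends on $f$. Choose $\beta'$ small, then $f$, and then $\delta_0$. By (a), $\Sigma_i'(t)$ is positive definite, uniformly in $t\le\tau$ and $\delta\le\delta_0$. Differentiation gives
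$$\dot\Sigma_i'=-Gf_iv_i'^T-v_i'f_i^TG.$$

Let $F_i=Gf_iv_i'^T(\Sigma_i')^{-1}$, and solve $\dot Y_i=-F_iY_i$ with $Y_i(0)=\Upsilon$. Both $Y_iY_i^T$ and $\Sigma_i'$ solve $\dot S=-F_iS-SF_i^T$ with the same initial value, so they are equal. Therefore $\omega_i=Y_i^T(\Sigma_i')^{-1}v_i'$ satisfies
$$Y_i\omega_i=v_i',\qquad \dot Y_i=-Gf_i\omega_i^T,\qquad |\omega_i|^2=v_i'^T(\Sigma_i')^{-1}v_i'.$$
It follows that $\mathbf e=\delta f$ and $\Psi_i=\delta[U_i\ Y_i]$ solve (5) when agent $i$ sees the regressor $\omega_i(t)$.

These signals are smooth, zero near $t=0$, and bounded uniformly in $\delta\le\delta_0$. Extend them smoothly to have compact support in $(0,\tau+1)$, at most doubling the bound. Take smooth cutoffs $0\le\chi_i\le1$ with disjoint supports and $\chi_i=1$ near $\bar z_i$, and set
$$\omega(x,t)=\sum_i\chi_i(x)\,\omega_i(t-T).\tag{12}$$
Reduce $\delta_0$ so that agent $i$ stays where $\chi_i=1$. Until time $T$ the state remains at (7). By uniqueness, it then follows the constructed solution. Property (c), with $\beta'$ small enough, gives the remaining bound. ∎

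### B. Corollary 1

Let $\omega^0$ be (12) with $T=0$, let $\sigma_0$ be the state (7), and put $T_k=(k-1)(\tau+1)$ for $k\ge1$. On $[T_k,T_{k+1}]$ we set
$$\omega(x,t)=\psi_k(x)\,\omega^0(x,t-T_k),$$
where $0\le\psi_k\le1$ is smooth and vanishes near every $\bar z_j$. For any such choice, $\omega$ is smooth and bounded, and $\sigma_0$ is an equilibrium. We choose the $\psi_k$ inductively.

Call a state *bad* if its trajectory under $\omega^0$ meets one of the sets $\{x_i=\bar z_j\}$ during $[0,\tau]$. Each such set has codimension $n\ge2$. Flowing it backward adds only one dimension, so the bad states have measure zero.

Suppose that $\psi_1,\dots,\psi_{k-1}$ are chosen. The flow from time $0$ to $T_k$ is a local diffeomorphism fixing $\sigma_0$. It maps the ball of radius $1/k$ about $\sigma_0$ onto a neighborhood of $\sigma_0$. In that neighborhood choose a state that is not bad. Take it so close to $\sigma_0$ that its trajectory under $\omega^0$ has $|\mathbf e(\tau)-\delta\eta|<1/k$.

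The positions visited by this trajectory during $[0,\tau]$ form a compact set that contains no $\bar z_j$. Choose $\psi_k=1$ on this set. The solution from the corresponding initial condition then satisfies $|\mathbf e(T_k+\tau)-\delta\eta|<1/k$. ∎

### C. Corollary 2

Use (12) with $T>\hat T$. Until time $T$ the run agrees with the run for $\omega\equiv0$, in which the error state stays at (7). Thus $\mathbf z(T)\to\bar{\mathbf z}$ as $T\to\infty$.

Since $\mathcal A$ is Hurwitz, the unfiltered reference started at $\mathbf z(T)$ remains arbitrarily close to $\bar{\mathbf z}$, with arbitrarily small velocity, when $T$ is large. It then satisfies (2) strictly, so the filter is inactive after $T$. Continuous dependence on an interval of fixed length $\tau$ gives $x_i(T+\tau)\to\bar z_i+\delta\eta_i$. Hence $h(x_i(T+\tau))<0$ for large $T$. ∎

### D. Theorem 2

*Part (i).* If $m=1$, Assumption 2 says that $(x^TPB)(\Theta x)\ge0$ for all $x$. The two nonzero linear forms must be proportional, so $PC$ is symmetric.

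Whenever $PC$ is symmetric, $0\preceq PC\preceq\mu Q$. Put $q_j=e_j^TPCe_j\ge0$. Then
$$2e_j^TPC(e_j-e_l)=q_j-q_l+(e_j-e_l)^TPC(e_j-e_l)\ge q_j-q_l.$$
By (6), $\mu\dot V_j\le-((I+\mu L)q)_j$. Multiplying by the nonnegative matrix $W=(I+\mu L)^{-1}$ gives
$$\mu\frac d{dt}\sum_jW_{ij}V_j\le-q_i\le0.$$
Therefore $W_{ii}V_i(t)\le\sum_jW_{ij}V_j(0)\le\max_jV_j(0)$.

*Part (ii).* Use the coordinates of Appendix A and take $\Upsilon=[G^{1/2}\ 0]$. Then $V_j(0)=n\delta^2$, and the right side of the inequality in (8) is $\mathrm{Tr}X$. Let $\xi$ be a unit eigenvector of $C$ for $\lambda_{\max}(C)$.

With $W=(I+\mu'L)^{-1}$ and $N=N_i(\mu')$, put $y_j=1-W_{ji}/(2W_{ii})$. Then $y_j\in[1/2,1]$, $y_i=1/2$, and
$$\mu'y_j(Ly)_j=y_j(1-y_j)-\tfrac N4\,1_{\{j=i\}}.$$
For $X\in\mathcal X$ we have $(y\otimes\xi)^TX\mathcal A(y\otimes\xi)\le0$. Divide by $\|A_m\|$ and use $|\xi^TX_jA_m\xi|\le\|A_m\|\mathrm{Tr}X_j$ to get
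$$0\le\sum_j\big[y_j^2\,\mathrm{Tr}X_j+\mu'y_j(Ly)_j\,\xi^TX_j\xi\big]\le\mathrm{Tr}X-\tfrac N4\,\xi^TX_i\xi.$$
So $\mathcal E$ contains the vector whose $i$th block is $\frac12\sqrt N\,\xi$ and whose other blocks vanish. Its multiples by $a\in(0,1)$ are interior points. Theorem 1(ii) gives $\rho_i(T)\ge a^2N/(4n)$, and we let $a\to1$. ∎

### E. Theorem 3

**Step 1: The graph.** By [17], every 3-regular graph has a 2-lift whose new adjacency eigenvalues are at most $2\sqrt2$. Starting from the complete graph on four vertices, we obtain a 3-regular graph on $2^H$ vertices with algebraic connectivity at least $3-2\sqrt2=(\sqrt2-1)^2$. Place it on the leaves of a complete binary tree of depth $H$ with root $o$. The resulting graph has maximum degree four.

Let $f$ be a real function on the vertices with mean zero on the leaves, and put $D^2=f^TLf$. Let $F_l$ be its norm on level $l$, and let $D_l$ be the norm of its differences along the edges between levels $l$ and $l+1$. Then
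$$(\sqrt2-1)F_H\le D,\qquad \sqrt2F_l\le F_{l+1}+D_l\quad(l<H).$$
Taking the Euclidean norm over $l<H$ gives $(\sqrt2-1)(\sum_{l<H}F_l^2)^{1/2}\le F_H+D$. Together these bounds yield $|f|^2\le81D^2$. Every function differs from such an $f$ by a constant, so $\lambda_2\ge1/81$.

**Step 2: The gains.** For (10) we have $Q=2P$, $A_m^TR+RA_m=-2R$, and
$$PC+C^TP=10k^2\begin{bmatrix}1&2\\2&4\end{bmatrix}\succeq0.$$
Thus Assumption 2 holds for $k\ge9$. Also,
$$P^{1/2}=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad P^{1/2}CP^{-1/2}=k^2\begin{bmatrix}0&2\\-2&5\end{bmatrix},\quad P^{1/2}GP^{-1/2}=\begin{bmatrix}k&0\\0&36k^3\end{bmatrix}.$$

Define $\vartheta>0$ by $1+4\vartheta=2^\epsilon$, and let $s=\mathrm i\exp(-\mathrm i\vartheta)$, so that $\mathrm{Re}\,s>0$. With $Z_1=s+1+k/s$ and $Z_2=s+1+36k^3/s$,
$$\frac{\det[(s+1)I+G/s+\lambda C]}{4k^4}=\lambda^2+\frac{5Z_1}{4k^2}\lambda+\frac{Z_1Z_2}{4k^4}.$$
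As $k\to\infty$, this polynomial tends to $\lambda^2-9\exp(2\mathrm i\vartheta)$. Fix $k\ge9$ so large that it has a nonreal root $\lambda$ with $|\lambda-3|\le4\vartheta<1/2$. Choose $w\in\mathbb C^2$, with $\mathrm{Re}\,w\ne0$, such that
$$w^T[(s+1)I+G/s]=-\lambda w^TC.\tag{13}$$
All of these choices depend only on $\epsilon$.

**Step 3: The resolvent.** Let $g$ be column $o$ of $(L-\lambda I)^{-1}$. Since $L$ is symmetric, $|g|\le1/|\mathrm{Im}\,\lambda|$. Functions that are constant on levels form an invariant subspace of $L$, so $g$ has a single value $g_l$ on level $l$. These values satisfy
$$(2-\lambda)g_0-2g_1=1,\qquad g_{l-1}=(3-\lambda)g_l-2g_{l+1}\quad(0<l<H),\qquad g_H-g_{H-1}=\lambda g_H.$$
Put $a_l=2^{l/2}|g_l|$. The three equations give, respectively,
$$\max(a_0,a_1)\ge\tfrac14,\qquad \max(a_{l-1},a_l)\le2^\epsilon\max(a_l,a_{l+1}),\qquad a_{H-1}\le2a_H.$$
Hence $|g_H|\ge\frac18M^{-1/2-\epsilon}$, and
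$$|g_H-g_{H-1}|\ge\tfrac14M^{-1/2-\epsilon}.\tag{14}$$
Below, $g(j)$ denotes the value of $g$ at agent $j$.

**Step 4: The formation.** The agents occupy the $M$ distinct points
$$(I+C^{-2})^{-1/2}\begin{bmatrix}\cos(2\pi\nu/M)\\ \sin(2\pi\nu/M)\end{bmatrix},\qquad\nu=1,\dots,M,$$
which lie in the unit disc. At rest, the first two blocks of $\phi_j$ are $\bar\phi_j=(\bar z_j,C^{-1}\bar z_j)$, so $|\bar\phi_j|=1$. We omit the third block, which is zero.

On these points, $\mathrm{Re}(w^Tz)$ is a sampled sinusoid whose amplitude $\varrho>0$ is independent of $M$. At least $\lfloor M/3\rfloor\ge2^{H-1}$ points have value at least $\varrho/2$, and at least as many have value at most $-\varrho/2$. Put the $2^{H-1}$ agents of level $H-1$ on points of the first kind. Put half of the leaves on points of the second kind, and place the other agents arbitrarily.

By (14), exchanging these two groups changes $\sum_jg(j)w^T\bar z_j$ by at least $\frac\varrho{16}M^{1/2-\epsilon}$ in modulus. One of the two assignments therefore satisfies
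$$\Big|\sum_jg(j)\,w^T\bar z_j\Big|\ge\frac\varrho{32}M^{1/2-\epsilon}.\tag{15}$$
We use that assignment.

**Step 5: The nonlinear closed loop.** Here $\Psi_j(0)=[\delta I\ \ 0]$. Put $b_j=\Psi_j\bar\phi_j$ and $\tilde\phi_j=\phi_j-\bar\phi_j=(e_j,-(Le)_j)$. Equation (5) gives exactly
$$\dot e_j=-e_j-C(Le)_j+b_j+\Psi_j\tilde\phi_j,\qquad \dot b_j=-Ge_j-Ge_j\tilde\phi_j^T\bar\phi_j,\tag{16}$$
with $e_j(0)=0$ and $b_j(0)=\delta\bar z_j$.

Let $K_1,K_2,\dots$ denote constants depending only on $\epsilon$. The degree bound gives $|\tilde\phi_j|\le9e_{\max}$. Monotonicity of $\sum_jV_j$ gives $\sum_j(|e_j|^2+\|\Psi_j\|^2)\le K_1M\delta^2$. So the last term of each equation in (16), stacked over $j$, has norm at most $K_2e_{\max}\delta\sqrt M$ at all times.

All signals are bounded, so their Laplace transforms at $s$, denoted by hats, exist. Eliminating $\hat b_j$ gives
$$[(s+1)I+G/s]\hat e_j+C(L\hat e)_j=\delta\bar z_j/s+r_j,\qquad |\mathbf r|\le K_3e_{\max}\delta\sqrt M.$$
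Put $\zeta_j=w^TC\hat e_j$. By (13), $((L-\lambda I)\zeta)_j=w^T(\delta\bar z_j/s+r_j)$. The resolvent equals its transpose, so
$$\zeta_o=\sum_jg(j)\,w^T(\delta\bar z_j/s+r_j).$$
We also have $|\zeta_o|\le K_4e_{\max}$. Now (15), the bound on $|g|$, and the Cauchy–Schwarz inequality give
$$\frac\varrho{32}\,\delta M^{1/2-\epsilon}\le K_5\,e_{\max}\,(1+\delta\sqrt M).$$
Since $\delta\sqrt M\le1$, this proves (i).

**Step 6: The comparisons.** With frozen parameters,
$$\dot e_j=-(1-\delta)e_j-C(Le)_j+\delta\bar z_j.$$
The matrix $C$ is diagonal, and $\exp(-tL)$ is a stochastic matrix for $t\ge0$. By variation of constants, each coordinate of each $e_j$ has modulus at most $\delta/(1-\delta)\le2\delta$. This proves (ii).

With $P=I$, Assumption 2 still holds, $PC$ is symmetric, and $\mu=2k^2$. Theorem 2(i) and (1) give $|e_i|^2\le(1+8k^2)\mathrm{Tr}(\Gamma^{-1})\delta^2$. This proves (iii). ∎

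### F. Proposition 1

Choose $r\in(0,1)$ with $2d(1/r-1)\|PC\|\le\lambda_{\min}(Q)$. Let $D$ be diagonal with $D_{jj}=r^{\mathrm{dist}(i,j)}$, and put $\mathbf y=(D\otimes I)\mathbf e$. By (6),
$$\frac d{dt}\sum_jD_{jj}^2V_j=-\mathbf y^T(I\otimes Q)\mathbf y-2\mathbf y^T(DLD^{-1}\otimes PC)\mathbf y.$$
We have $\mathbf y^T(L\otimes PC)\mathbf y\ge0$ and $\|DLD^{-1}-L\|\le d(1/r-1)$, so this derivative is nonpositive. Therefore $\rho_i(0)\le\sum_jr^{2\,\mathrm{dist}(i,j)}$.

At most $2\sqrt M$ vertices lie within distance $\frac12\log_dM$ of $i$. Every other vertex contributes at most $M^{-\log_d(1/r)}$ to the sum. The claim follows with $\epsilon'=\min\{1/2,\log_d(1/r)\}$. ∎
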